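# Three Univariate Conditions Characterize the High-Dimensional Geometric Representation at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For a fixed sample size, Ahn et al. (2007) proved that the scaled dual sample covariance matrix tends to the identity when the principal component scores are independent with bounded fourth moments and no eigenvalue dominates. We replace these sufficient conditions by necessary and sufficient ones. The sample size may grow at any rate, no moment is assumed to exist, and the variables may be locally dependent with different distributions. For every $k$ between two and the sample size, all sets of $k$ observations are simultaneously almost orthonormal after scaling if and only if three conditions on univariate distributions hold. Consequences include exact thresholds for heavy-tailed and for sparse data.

*Some key words:* Heavy tails; High dimension, low sample size; Local dependence; Restricted isometry; Sample covariance matrix.

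## 1. INTRODUCTION

A sample of $n$ points in a space of high dimension $d$ often resembles the vertex set of a regular simplex. Hall et al. (2005) established this for fixed $n$ under a mixing condition on the variables. Ahn et al. (2007) used instead the condition $\mathrm{tr}(\Sigma^2)/\mathrm{tr}^2(\Sigma)\to0$ on the covariance matrix $\Sigma$. Their proof gives convergence in probability when the standardized principal component scores are independent with bounded fourth moments. Jung & Marron (2009) allowed mixing scores, and Yata & Aoshima (2012) used a condition on the variance of the squared length of an observation.

These results do not say how large $n$ may be. Once $n>d+1$ the whole sample cannot form a regular simplex, although every set of $k$ observations may still nearly do so. Up to centring, this is the restricted isometry property of Candès & Tao (2005), with constant tending to zero. Sufficient conditions are known under sub-Gaussian tails (Baraniuk et al., 2008), sub-exponential tails (Adamczak et al., 2011) and polynomial tails of order greater than four (Guédon et al., 2017). Sansford et al. (2025) control the pairwise inner products of a growing sample under sub-Gaussian assumptions. Each of these results applies within a prescribed class of tails. Seginer (2000) estimated the norm of a matrix with arbitrary independent, identically distributed, centred entries, and Latała & Strzelecka (2023) estimated the norms of submatrices of Weibull matrices. Such estimates hold up to constant factors, and so do not detect vanishing distortion.

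In §2 we give a necessary and sufficient criterion for all $n$ and $k$ and all marginal distributions, assuming only local dependence among the variables. To our knowledge it is new even when the entries of the data matrix are independent and identically distributed. Section 3 translates it into a statement about simplices, and §4 proves the inequality on which it rests. Section 5 shows that none of the conditions can be omitted.

## 2. BEHAVIOUR OF THE DUAL SAMPLE COVARIANCE MATRIX

Let $X=[x_1,\dots,x_n]=(x_{ij})$ be a $d\times n$ matrix whose columns are independent copies of $x=(\xi_1,\dots,\xi_d)^T$, and let $X_1,\dots,X_d\in\mathbb R^n$ be its rows. The dual sample covariance matrix is $n^{-1}X^TX$. The distribution of $x$, the integers $2\le k\le n$ and a scale $c>0$ may depend arbitrarily on $d$, and limits are taken as $d\to\infty$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $H(X)$ for $X^TX$ with its diagonal set to zero.

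Let $U_k$ be the set of vectors in the unit ball with at most $k$ nonzero entries. For a vector $u$ and a symmetric matrix $A$, put
$$|u|_k=\max_{a\in U_k}a^Tu,\qquad \|A\|_k=\max_{a\in U_k}|a^TAa|.$$
Thus $|u|_k^2$ is the sum of the $k$ largest squared entries of $u$. By polarization, $|a^TAb|\le\|A\|_k$ whenever $a$ and $b$ lie in the unit ball and have disjoint supports of total size at most $k$.

The *representation of order $k$* is the statement that
$$\|c^{-1}X^TX-I_n\|_k\to0\quad\text{in probability.}\tag{1}$$
The conclusion of Ahn et al. (2007) is (1) with $k=n$ fixed and $c=\mathrm{tr}(\Sigma)$.

Following Chen & Shao (2004), we call the variables *locally dependent* if, for some $m$ not depending on $d$, each $\xi_i$ is independent of $(\xi_l:l\notin N_i)$ for a set $N_i\ni i$ of at most $m$ indices. Since $X^TX$ is invariant under rotations, the coordinates may refer to any nonrandom orthonormal basis. Independent principal component scores correspond to $m=1$. Time series and lattice fields of bounded range are also included.

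Consider the following conditions, each required for every $\epsilon>0$:
$$n\,\mathrm{pr}\big(\big|\|x\|^2-c\big|>\epsilon c\big)\to0,\tag{2}$$
$$\sup_{\|v\|=1}\mathrm{pr}\big(|X^Tv|_k^2>\epsilon c\big)\to0,\tag{3}$$
$$\sum_{i=1}^d\mathrm{pr}\big(|X_i|_k^2>\epsilon c\big)\to0.\tag{4}$$
The supremum in (3) is outside the probability. The conditions therefore depend only on the univariate distributions of $\|x\|$, $v^Tx$ and $\xi_i$, respectively.

**THEOREM 1.** *If the variables are locally dependent, then (1) holds if and only if (2), (3) and (4) hold. Under arbitrary dependence, (2) and (3) are necessary for (1), and they are sufficient when $n$ is bounded.*

The main step is the following inequality, proved in §4. It has no logarithmic factors and requires neither centring nor moments.

**THEOREM 2.** *Let $\xi_1,\dots,\xi_d$ be independent and let $0<w\le s$. Suppose that each of the events*
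$$\max_j\|x_j\|>s,\qquad \max_i|X_i|_k>w,\qquad |X^Tv|_k>w$$
*has probability at most $1/4$, the last for every unit vector $v$. Then, for a universal constant $C$,*
$$E\Big\{\|H(X)\|_k\,1\big(\max_{i,j}|x_{ij}|\le w\big)\Big\}\le Csw.$$

*Proof of Theorem 1.* Take $c=1$. Condition (2) is equivalent to $\max_j|\|x_j\|^2-1|\to0$ in probability, so it is necessary.

Next assume (1), and let $v=v_d$ be any unit vectors. Let $X'$ and $X''$ be disjoint sets of $\lfloor n/2\rfloor$ columns, and put $k'=\lfloor k/2\rfloor$. Choose $a'\in U_{k'}$ attaining $|X'^Tv|_{k'}$, and set $u'=X'a'\,1(\|X'a'\|\le2)$. Construct $u''$ from $X''$ by the same measurable rule. By (1), the truncations are inactive with probability tending to one, and $u'^Tu''\to0$ in probability. The two vectors are bounded, independent and identically distributed, so
$$\{E(v^Tu')\}^2\le\|E(u')\|^2=E(u'^Tu'')\to0.$$
Since $v^Tu'\ge0$, we obtain $|X'^Tv|_{k'}\to0$ in probability. Three sets of $\lfloor n/2\rfloor$ columns cover the sample, and $k\le3k'$, so (3) follows.

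Conversely, (2) and (3) give $x_1^Tx_2\to0$ in probability, by conditioning on $x_2$. This proves sufficiency for bounded $n$.

From now on assume local dependence. Join distinct indices $i$ and $l$ if $l\in N_i$ or $i\in N_l$. A subgraph on $r$ vertices has at most $(m-1)r$ edges, and hence has a vertex of degree at most $2m-2$. The graph can therefore be coloured with $2m-1$ colours. Each variable is independent of the collection of all others of its colour, so variables of one colour are mutually independent.

Suppose that (2)–(4) hold, and fix $w\in(0,1)$. For large $d$, Theorem 2 applies with $s=2$ to the rows of each colour. Moreover, $H(X)$ is the sum of the contributions of the colours, and (4) gives $\mathrm{pr}(\max|x_{ij}|>w)\to0$. Hence
$$\limsup_{d\to\infty}\mathrm{pr}\{\|H(X)\|_k>\epsilon\}\le 2C(2m-1)w/\epsilon.$$
Letting $w\to0$ and using (2) for the diagonal gives (1).

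It remains to deduce (4) from (1). Let $F_i$ be the event $|X_i|_k^2>\epsilon$, and let $G_i=\sum_{l\notin N_i}X_lX_l^T$, which is independent of $F_i$. Since $\|X^TX-G_i\|_k\le\sum_{l\in N_i}|X_l|_k^2$, (1) and (3) imply
$$\eta=\max_i\mathrm{pr}(\|G_i-I_n\|_k>\epsilon/2)\to0.$$
If $F_i$ occurs and $\|G_i-I_n\|_k\le\epsilon/2$, a unit vector $a$ attaining $|X_i|_k$ satisfies
$$\|Xa\|^2\ge a^TG_ia+|X_i|_k^2>1+\epsilon/2.$$
Thus, for any set $I$ of indices,
$$\mathrm{pr}\Big(\bigcup_{i\in I}F_i\Big)\le\mathrm{pr}(\|X^TX-I_n\|_k>\epsilon/2)+\eta\sum_{i\in I}\mathrm{pr}(F_i).$$
If (4) failed, there would be a $\delta>0$ and, along a subsequence, sets $I$ of one colour with $\delta\le\sum_{i\in I}\mathrm{pr}(F_i)\le2$. The left-hand side would be at least $1-e^{-\delta}$, while the right-hand side would tend to zero. □

Two elementary facts help in checking the conditions. The first is
$$|u|_k^2\le\epsilon+\sum_ju_j^2\,1(u_j^2>\epsilon/k).\tag{5}$$
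The second is that, if $u\in\mathbb R^n$ has independent, identically distributed entries,
$$\mathrm{pr}(|u|_k^2>\epsilon)<1/2\quad\text{implies}\quad\mathrm{pr}(u_1^2>\epsilon/k)<k/n.\tag{6}$$
This holds because the binomial distribution with parameters $n$ and $k/n$ has median $k$.

**COROLLARY 1.** *Let $\xi_i=\lambda_i^{1/2}\zeta_i$, where the $\zeta_i$ are independent with mean zero and variance one, $\lambda_1\ge\dots\ge\lambda_d\ge 0$ and $\sum_i\lambda_i=c=1$.*

*(a) If the $\zeta_i$ have uniformly bounded fourth moments and $k=n$, then (1) holds if and only if $n\lambda_1\to0$.*

*(b) Suppose that the $\zeta_i$ have one fixed distribution, with $\mathrm{pr}(|\zeta_i|>t)\asymp t^{-\alpha}$ for $t\ge1$, where $\alpha>2$. Then (1) holds if and only if*
$$n\sum_i\lambda_i^{\alpha/2}\to0,\qquad nk^{\alpha/2-1}\lambda_1^{\alpha/2}\to0.$$

*(c) Let $1\le h\le d\le n$ be integers. Suppose that $\xi_i$ takes each of the values $\pm h^{-1/2}$ with probability $h/(2d)$, and is otherwise zero. Then (1) holds if and only if*
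$$k+\log n=o(h),\qquad k\log(en/k)=o\{h\log(ed/h)\}.$$

*Proof.* In this proof constants may depend on $\epsilon$ and on the moment or tail bounds.

(a) If $n\lambda_1\to0$, Markov's inequality gives (3). Chebyshev's inequality eventually bounds the expressions in (2) and (4) by $Cn\sum_i\lambda_i^2\le Cn\lambda_1$. Conversely, by the Paley–Zygmund inequality, $\|X_1\|^2\ge n\lambda_1/2$ with probability bounded away from zero.

(b) Condition (4) implies $n\sum_i\mathrm{pr}(\xi_i^2>1)\to0$, which is the first limit. It also implies $k\lambda_1\to0$, on considering the first $k$ entries of $X_1$. Then (6) gives $n(k\lambda_1/\epsilon)^{\alpha/2}\le C_0k$ eventually, with $C_0$ independent of $\epsilon$. This yields the second limit.

For sufficiency we use the Fuk–Nagaev inequality (Nagaev, 1979): for independent centred $V_j$, $1<r\le2$, $K\ge1$ and $t>0$,
$$\mathrm{pr}\Big(\Big|\sum_jV_j\Big|>t\Big)\le\sum_j\mathrm{pr}(|V_j|>t/C_K)+C_K\Big(t^{-r}\sum_jE|V_j|^r\Big)^K.$$
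With $r=2$ and $K=\alpha/2$ it gives $\mathrm{pr}(|v^Tx|>t)\le C\lambda_1^{\alpha/2}t^{-\alpha}$ for unit $v$. Put $\kappa_i=nk^{\alpha/2-1}\lambda_i^{\alpha/2}$. For $u=X^Tv$, the sum in (5) then has mean at most $C\kappa_1\to0$, which proves (3).

Now take $1<r<\min(2,\alpha/2)$ and $K(r-1)\ge\alpha/2$. Since $\sum_i\lambda_i^r\le\lambda_1^{r-1}$, the inequality applied to the variables $\lambda_i(\zeta_i^2-1)$ bounds the expression in (2) by $Cn\sum_i\lambda_i^{\alpha/2}$. Applied to the centred summands in (5) with $u=X_i$, it gives, for large $d$,
$$\mathrm{pr}(|X_i|_k^2>3\epsilon)\le Cn\lambda_i^{\alpha/2}+C(\kappa_ik^{1-r})^K\le Cn\lambda_i^{\alpha/2}.$$
Summing over $i$ proves (4).

(c) Put $\pi=h/d$ and assume the two displayed relations. Chernoff's inequality gives (2), and $|X_i|_k^2\le k/h$ gives (4). Treating separately the values of $|t|$ above and below $\log(e/\pi)/2$, we find
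$$1+\pi(\cosh t-1)\le\exp\{Ct^2/\log(e/\pi)\}.$$
Hence $v^Tx$ is sub-Gaussian with variance parameter $C/\{h\log(e/\pi)\}$. This is of smaller order than $1/\{k\log(en/k)\}$, so (5) gives (3).

Conversely, assume (1). The first row has at least $h$ nonzero entries with probability at least $1/2$, so $k/h\to0$. Let $r$ be the smaller of $d$ and $\lfloor\log(n/k)/\log(2/\pi)\rfloor$. If $r\ge1$, a unit vector $v$ with $r$ equal nonzero entries satisfies
$$\mathrm{pr}\{(v^Tx)^2=r/h\}\ge(\pi/2)^r\ge k/n.$$
By (3) and (6), $kr/h\to0$. In particular $r<d$ eventually, and $k(r+1)/h\to0$ gives the second relation.

When $\pi>1/2$, that relation implies $\log n=o(h)$. When $\pi\le1/2$, $\epsilon\le1/2$ and $\epsilon^2h\ge3$, the reverse Chernoff bound (Klein & Young, 2015) gives $\mathrm{pr}(\|x\|^2\ge1+\epsilon)\ge e^{-9\epsilon^2h}$. Then (2) implies $\log n=o(h)$. □

## 3. GEOMETRIC REPRESENTATION AT EVERY SAMPLE SIZE

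Statement (1) depends on the origin, whereas the shape of a simplex does not. Call $a$ a contrast if its entries sum to zero, and consider the statement
$$\max\big\{\big|c^{-1}\|Xa\|^2-\|a\|^2\big|:\ a\in U_k\text{ a contrast}\big\}\to0\quad\text{in probability.}\tag{7}$$
It says that every set of $k$ observations is the image of a regular simplex with edge length $(2c)^{1/2}$ under an almost isometric affine map. For $k=2$ it says that all pairwise distances are asymptotically equal to $(2c)^{1/2}$.

**COROLLARY 2.** *For locally dependent variables, (7) holds if and only if there are nonrandom vectors $\mu=\mu_d$ such that $x-\mu$ satisfies (2)–(4).*

*Proof.* Take $c=1$. Shifts preserve local dependence and (7), and (1) implies (7). By Theorem 1 it is enough to show that (7) implies (1) for some $x-\mu$.

We first show that (7) persists when $(n,k)$ is replaced by $(Mn,Mk)$ for a fixed integer $M$. If $k=2$, boundedly many subsamples of size $n$ cover all pairs in the enlarged sample. The claim then follows from the identity $\|Xa\|^2=-\tfrac12\sum_{j,l}a_ja_l\|x_j-x_l\|^2$ for contrasts.

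If $k\ge3$, divide the enlarged sample into boundedly many groups of size $\lfloor n/3\rfloor$, the last possibly smaller. Then (7) holds simultaneously on all unions of three groups. Let $u$ be the uniform probability vector on $\lfloor k/3\rfloor$ indices of the first group. Split a contrast $a\in U_{Mk}$ into boundedly many disjointly supported pieces $a_t$, each on at most $\lfloor k/3\rfloor$ indices of one group. Then $a$ is the sum of the contrasts $b_t=a_t-(1^Ta_t)u$, which have norms at most two. Any two of them are supported on at most $k$ indices within three groups. By polarization, $(Xb_t)^TXb_{t'}-b_t^Tb_{t'}\to0$ in probability, uniformly in $a$, and the claim follows.

Now let $\bar x$ be the mean of $Mk$ further observations. For $a\in U_k$, the coefficients of $\sum_ja_j(x_j-\bar x)$ form a contrast with squared norm
$$\|a\|^2+(1^Ta)^2/(Mk)\le\|a\|^2+1/M.$$
By the claim with $M+1$ in place of $M$, the norm in (1) for the vectors $x_j-\bar x$ is at most $2/M$ with probability tending to one. As $\bar x$ is independent of $X$, Fubini's theorem allows us to replace it by a nonrandom vector. Finally, let $M\to\infty$ sufficiently slowly. □

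We can now compare the conditions with earlier ones. For fixed $n$, Theorem 1 is an equivalence with no assumption on dependence, so it covers all the settings described in the first paragraph of §1. When $\sum_i\lambda_i=1$ we have $\lambda_1^2\le\sum_i\lambda_i^2\le\lambda_1$, so the condition of Ahn et al. (2007) is equivalent to $\lambda_1\to0$. Corollary 1(a) shows that, under their assumptions, the conclusion holds in operator norm exactly when $n=o(1/\lambda_1)$. For equal eigenvalues and a fixed common distribution, this part also follows from Bai & Yin (1993).

For equal eigenvalues, the conditions in Corollary 1(b) become
$$n=o(d^{\alpha/2-1}),\qquad k=o\{d(d/n)^{2/(\alpha-2)}\}.$$
For $\alpha>4$ and $n\ge d$, Theorem 3.1 of Guédon et al. (2017), which does not require independent coordinates, reaches $n$ of order $d^{\alpha/4}$ and $k$ of order $d(d/n)^{4/(\alpha-4)}$ up to logarithmic factors. Their examples give an obstruction with exponent arbitrarily close to $2/(\alpha-2)$. Corollary 1(b) closes this gap for independent coordinates.

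## 4. A BOUND FOR THE INNER PRODUCTS

### 4.1. *The plan of the proof*

To prove Theorem 2, we split the entries at the level $wk^{-1/2}$. The large entries form a matrix whose entire rows are short, and we treat it by counting walks. The small entries have projections with exponential tails, and we treat them by chaining. Neither part need have short columns, so the products between the two parts also need an argument. Throughout this section, $C$ denotes a universal constant whose value may change.

### 4.2. *The large entries*

The use of moments on an event that bounds the rows and columns goes back to Seginer (2000). Passing to nonbacktracking walks is also a standard device; see Benaych-Georges et al. (2020). The version below gives the product $sw$, and exempts one column from the variance assumption so that it can handle the mixed products.

**LEMMA 1.** *Let $Q=(q_{ij})$ be a $d\times N$ matrix, $N\ge2$, with independent symmetric entries, and let $0<w\le s$. Suppose that $|q_{ij}|\le w$ and $\sum_iE(q_{ij}^2)\le s^2$ for all $j$, and that $E(q_{ij}^2)\le w^2/N$ for $j\ge2$. Let $\Omega$ be the event that all rows have norm at most $w$ and all columns have norm at most $s$. Then, with $p=\lceil\log N\rceil$,*
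$$E\big[\{H(Q)^{2p}\}_{11}\,1_\Omega\big]\le(Csw)^{2p}.$$

*Proof.* Expand the entry as a sum over closed walks of length $4p$, starting at column 1, in the complete bipartite graph of rows and columns. Since the diagonal of $H(Q)$ vanishes, these walks never reverse at a row. The event $\Omega$ does not depend on the signs of the entries. Averaging over signs leaves the even walks, those using each edge an even number of times, weighted by the product of the $|q_{ij}|$ along the walk.

Lift such a walk to the universal covering tree. The path from the start of the lift to its end projects to a closed nonbacktracking walk $\gamma$, of length $\ell$ say. Cut the lift at its first crossing of each edge of this path. The remaining pieces are closed walks in the tree, so $\gamma$ is also even. Within a piece, call a step outward or inward according as it increases or decreases the distance from the start of that piece. Each inward step reverses the latest outward step not yet reversed. There are at most $3^{4p}$ patterns of path steps, outward steps and inward steps.

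Fix a pattern and $\gamma$. The walk is determined by the destinations of its $2p-\ell/2$ outward steps. Its weight is that of $\gamma$ times one factor $q_{ij}^2$ for each outward step. Sum over the destinations from last to first. On $\Omega$, a step leaving a column contributes at most $s^2$, and a step leaving a row at most $w^2$. Every outward step from a column is followed by an outward step from a row, because reversal at a row is forbidden. As $w\le s$, the total is at most $(sw)^{2p-\ell/2}$ times the weight of $\gamma$.

It remains to show that, for $0<\ell\le4p$, the expected total weight of the possible $\gamma$ is at most $C^p(sw)^{\ell/2}$. Suppose that the graph of $\gamma$ has $f$ edges and $f-g+1$ vertices. All degrees are at least two, except possibly that of column 1, and $\sum(\text{degree}-2)=2g-2$. Hence all degrees are at most $2g+1$. Each step visits a new vertex, follows a previously used edge, or takes a new edge to an old vertex, and the last happens exactly $g$ times. Up to relabelling the vertices other than column 1, there are therefore at most $(2g+3)^\ell\ell^g$ shapes.

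For a given shape, choose a spanning tree containing every edge at column 1. The expected weight of a labelled walk is at most $w^{\ell-2f}\prod E(q_{ij}^2)$, the product being over distinct edges. Each of the $g$ edges outside the tree contributes at most $w^2/N$. Sum over the labels by successively removing leaves other than column 1. A row contributes at most $s^2$, and a column at most $w^2$. Every row meets at least two edges, each used at least twice, so there are at most $\ell/4$ rows. The shape thus contributes at most $N^{-g}(sw)^{\ell/2}$.

Finally,
$$\sum_{g=0}^{4p}(2g+3)^{4p}(4p/N)^g\le C^p,$$
since $4p/N\le Ce^{-p/2}$ and $(2g+3)^4e^{-g/2}\le C$. □

### 4.3. *The small entries*

The next lemma adapts the sparse-vector argument of Adamczak et al. (2011). Its exponential moment is taken at the scale $L=\log(en/k)\ge1$, which avoids the loss of a logarithm.

**LEMMA 2.** *Let $W=[u_1,\dots,u_n]$ have independent columns, with $E\exp(L|v^Tu_j|/\theta)\le e^L$ for all $j$ and all unit vectors $v$. Put $R=\max_j\|u_j\|$ and $D=\max_{a\in U_k}\|Wa\|$. There is a random variable $T\ge0$, with $E(T^2)\le Ck\theta^2$, such that*
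$$\|H(W)\|_k\le TD,\qquad D\le R+T.$$

*Proof.* For $1\le l\le k$, let $\Gamma_l$ be the maximum of $\sum_{j\in J}|v^Tu_j|$ over disjoint sets $I,J$ of at most $l$ indices and vectors $v$ in the unit ball of the span of $(u_i:i\in I)$. At the cost of a factor two, $v$ can be restricted to a net of at most $5^l$ points that depends only on $(u_i:i\in I)$.

Put $\phi(l)=l\log(ek/l)$. The number of triples $(I,J,v)$ is at most $(en/l)^{4l}\le e^{4L\phi(l)}$. Conditioning on the columns in $I$ and applying Markov's inequality gives, for $t\ge6$,
$$\mathrm{pr}\{\Gamma_l>2t\theta\phi(l)\}\le e^{4L\phi(l)+lL-tL\phi(l)}\le e^{-(t-5)l}.$$
Thus $T_0=\max_l\Gamma_l/\phi(l)$ satisfies $E(T_0^2)\le C\theta^2$.

Let $a,b\in U_k$ have disjoint supports. Rank the nonzero entries of each by decreasing absolute value, and let $a^{(r)}$ and $b^{(r)}$ retain the ranks $2^r,\dots,2^{r+1}-1$. Their entries are at most $2^{-r/2}$ in absolute value. Write
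$$(Wa)^TWb=\sum_r\Big(W\sum_{t\le r}a^{(t)}\Big)^TWb^{(r)}+\sum_r\Big(W\sum_{t<r}b^{(t)}\Big)^TWa^{(r)}.$$
Each term is at most $D\,2^{-r/2}\,\Gamma_{\min(2^{r+1},k)}$ in absolute value. Hence
$$|(Wa)^TWb|\le4DT_0\sum_{r:\,2^r\le k}2^{r/2}\log(ek/2^r)\le Ck^{1/2}T_0D.$$

If $P$ is a diagonal matrix with independent diagonal entries uniform on $\{0,1\}$, then
$$H(W)=4E_P\{PW^TW(I_n-P)\}.\tag{8}$$
This gives the first assertion with $T=Ck^{1/2}T_0$. The second follows from $D^2\le R^2+TD$. □

### 4.4. *Proof of Theorem 2*

We use the convex concentration inequality of Talagrand (1995). If $f$ is a convex 1-Lipschitz function of independent variables in $[-w,w]$, and $\mathrm{pr}(f\le f_0)\ge1/2$, then
$$\mathrm{pr}(f>f_0+tw)\le2e^{-t^2/16}\qquad(t\ge0).\tag{9}$$

*Step 1: reduction to symmetric entries.* Replace by zero every entry exceeding $w$ in absolute value. For the new matrix, each of the three events in the theorem has probability at most $1/2$, and it suffices to prove $E\|H(X)\|_k\le Csw$. The three quantities defining those events are convex and 1-Lipschitz in $X$. By (9), their means are at most $Cs$, $Cw$ and $Cw$.

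Put $\beta(A,B)=\max_{a,b\in U_k}(Aa)^TBb$, and let $X'$ be an independent copy of $X$. For fixed $P$, the matrices $XP$ and $X(I_n-P)$ are independent, so (8) gives
$$E\|H(X)\|_k\le4E\beta(X,X').$$

Write $E(X)=\mu1^T$. If $\mu\ne0$, let $v=\mu/\|\mu\|$. Jensen's inequality gives $k^{1/2}\|\mu\|\le E|X^Tv|_k\le Cw$. Hence
$$E\beta(X,\mu1^T)=k^{1/2}\|\mu\|\,E|X^Tv|_k\le Cw^2,\qquad\beta(\mu1^T,\mu1^T)\le Cw^2.$$
Centring $X$ and $X'$ therefore changes $E\beta(X,X')$ by at most $Cw^2$. By Jensen's inequality again, replacing each centred matrix by a difference of two independent copies can only increase this expectation.

After multiplying $s$ and $w$ by a universal constant, it is thus enough to prove $E\beta(X,X')\le Csw$ when the entries are independent, symmetric and bounded by $w$, the columns are identically distributed, and
$$E\max_j\|x_j\|\le s/4,\qquad E\max_i|X_i|_k\le w/4,\qquad\sup_{\|v\|=1}E|X^Tv|_k\le w/4.\tag{10}$$

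*Step 2: application of Lemma 1.* Let $\tau=wk^{-1/2}$ and write $X=Y+Z$, where $Y$ retains the entries with $|x_{ij}|>\tau$. Split $X'=Y'+Z'$ in the same way, and denote the columns of $Z$ and $Z'$ by $z_j$ and $z'_j$. If $|X_i|_k\le w$, then $Y_i$ has fewer than $k$ nonzero entries, and so $\|Y_i\|\le w$.

For $t\ge1$, let $\Omega_t$ be the event that the rows of $Y$ and $Y'$ have norms at most $tw$, and the columns of $X$ and $X'$ have norms at most $ts$. Using (10), and applying (9) to the entries of $Y$ and to those of $X$, we obtain
$$\mathrm{pr}(\Omega_t^c)\le8e^{-(t-1)^2/16},\qquad nE(y_{ij}^2)=E\|Y_i\|^2\le Cw^2,\qquad E\max_j\|x_j\|^2\le Cs^2.$$

Define
$$B_1=\|H([Y,Y'])\|,\qquad B_2=\max_l\|Y^Tz'_l\|.$$
Lemma 1, with parameters $Cts$ and $Ctw$, applies to $Q=[Y,Y']$ with any column placed first, and $B_1^{2p}\le\mathrm{tr}\{H(Q)^{2p}\}$. It also applies to $Q=[z'_l,Y]$, for which
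$$\|Y^Tz'_l\|^{2p}=[\{H(Q)^2\}_{11}]^p\le\{H(Q)^{2p}\}_{11}.$$
In each case we sum at most $N\le e^p$ terms. Jensen's inequality then gives $E(B_r^2\,1_{\Omega_t})\le(Ct^2sw)^2$ for $r=1,2$. With $\Omega_0$ empty, the Cauchy–Schwarz inequality yields
$$E(B_r)\le\sum_{t=1}^\infty Ct^2sw\,\{\mathrm{pr}(\Omega_{t-1}^c)\}^{1/2}\le Csw.\tag{11}$$
In particular,
$$E\beta(Y,Y')\le E(B_1)\le Csw,\qquad E\|Y\|^2\le E\max_j\|x_j\|^2+E(B_1)\le Cs^2.\tag{12}$$

*Step 3: projections of the small entries.* Fix a unit vector $v$. By symmetry, $Z-Y$ has the same distribution as $Z+Y$, so $E|Z^Tv|_k\le w/4$. Markov's inequality and (6) give $\mathrm{pr}(|v^Tz_1|>\tau)<k/n$. Hoeffding's inequality gives $\mathrm{pr}(|v^Tz_1|>3\tau)\le2e^{-9/2}<1/(4e)$. Taking the geometric mean of these bounds, we find
$$2\,\mathrm{pr}(|v^Tz_1|>3\tau)\le e^{-L/2}.$$

We now use the stopping argument of Hoffmann-Jørgensen (1974). The partial sums $S_r=\sum_{i\le r}v_iz_{i1}$ have independent symmetric increments bounded by $\tau$. For each $r_0$, Lévy's inequality, with the terms after $r_0$ placed first, gives
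$$\mathrm{pr}\Big(\max_{r>r_0}|S_r-S_{r_0}|>3\tau\Big)\le e^{-L/2}.$$
When $|S_r|$ first exceeds $4j\tau$, it is at most $(4j+1)\tau$. To exceed $4(j+1)\tau$ it must then move by more than $3\tau$. Induction gives $\mathrm{pr}(\max_r|S_r|>4j\tau)\le e^{-jL/2}$ for $j=0,1,\dots$. Hence
$$E\exp\{L|v^Tz_1|/(16\tau)\}\le\sum_{j\ge0}e^{(j+1)L/4-jL/2}\le e^{2L}.$$
By Jensen's inequality, the columns of $Z$ and $Z'$ satisfy the assumption of Lemma 2 with $\theta=32\tau$.

*Step 4: application of Lemma 2.* Apply the lemma to $[Z,Z']$ with $(2n,2k)$ in place of $(n,k)$, which leaves $L$ unchanged. Since $E(T^2)\le Cw^2$ and $E(R^2)\le Cs^2$,
$$E\beta(Z,Z')\le E\|H([Z,Z'])\|_{2k}\le E\{T(R+T)\}\le Csw.$$

Conditionally on $Y\ne0$, the columns of $Y^TZ'$ are independent and satisfy the assumption of Lemma 2 with $\theta=32\tau\|Y\|$. The second assertion of that lemma, with (11) and (12), gives
$$E\beta(Y,Z')\le E\max_{b\in U_k}\|Y^TZ'b\|\le E(B_2)+CwE\|Y\|\le Csw.$$
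The same bound holds for $E\beta(Z,Y')$. Adding the four terms gives $E\beta(X,X')\le Csw$. □

## 5. DISCUSSION

### 5.1. *The roles of the three conditions*

None of (2)–(4) follows from the other two, even for independent variables. In the model of Corollary 1(c) with $k=2$, only (2) fails when $n=d$ and $h=\lceil\log d\rceil$, and only (3) fails when $n=2^d$ and $h=d$.

For (4), take $k=n\to\infty$ and $c=1$. Use $n^2$ independent variables uniform on $\{\pm1/n\}$. Add $\lfloor n^{1/2}\rfloor$ independent variables that take each of the values $\pm\eta$ with probability $1/(2n)$ and are otherwise zero, where $\eta\to0$. An observation has three or more nonzero entries of the second kind with probability at most $n^{-3/2}$, so (2) holds. Also $E\|X^Tv\|^2\le\max(1/n,\eta^2)$, so (3) holds. However, the largest number of nonzero entries in a row of the second kind tends to infinity in probability. Thus (4), and with it the representation, fails if $\eta\to0$ sufficiently slowly.

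### 5.2. *Strongly dependent variables*

When $n$ is unbounded, Theorem 1 needs some restriction on dependence in both directions. Take $k=n$ and $c=1$. If $x$ is uniform on the standard basis and $n^2=o(d)$, then (1) holds but (4) fails. If $x$ is uniform on the columns of a normalized Hadamard matrix and $n=\lfloor d^{3/4}\rfloor$, then $\|x\|=1$ and $E\|X^Tv\|^2=\|X_i\|^2=n/d$, so (2)–(4) hold. Yet two observations coincide with probability tending to one, so (1) fails. A criterion valid for all $n$ and $k$ under arbitrary dependence would therefore need further information about the distribution, and we leave that question open.

## REFERENCES

ADAMCZAK, R., LITVAK, A. E., PAJOR, A. & TOMCZAK-JAEGERMANN, N. (2011). Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constr. Approx.* **34**, 61–88.

AHN, J., MARRON, J. S., MULLER, K. M. & CHI, Y.-Y. (2007). The high-dimension, low-sample-size geometric representation holds under mild conditions. *Biometrika* **94**, 760–6.

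BAI, Z. D. & YIN, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Prob.* **21**, 1275–94.

BARANIUK, R., DAVENPORT, M., DEVORE, R. & WAKIN, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* **28**, 253–63.

BENAYCH-GEORGES, F., BORDENAVE, C. & KNOWLES, A. (2020). Spectral radii of sparse random matrices. *Ann. Inst. H. Poincaré Prob. Statist.* **56**, 2141–61.

CANDÈS, E. J. & TAO, T. (2005). Decoding by linear programming. *IEEE Trans. Info. Theory* **51**, 4203–15.

CHEN, L. H. Y. & SHAO, Q.-M. (2004). Normal approximation under local dependence. *Ann. Prob.* **32**, 1985–2028.

GUÉDON, O., LITVAK, A. E., PAJOR, A. & TOMCZAK-JAEGERMANN, N. (2017). On the interval of fluctuation of the singular values of random matrices. *J. Eur. Math. Soc.* **19**, 1469–505.

HALL, P., MARRON, J. S. & NEEMAN, A. (2005). Geometric representation of high dimension, low sample size data. *J. R. Statist. Soc.* B **67**, 427–44.

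HOFFMANN-JØRGENSEN, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.* **52**, 159–86.

JUNG, S. & MARRON, J. S. (2009). PCA consistency in high dimension, low sample size context. *Ann. Statist.* **37**, 4104–30.

KLEIN, P. & YOUNG, N. E. (2015). On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comp.* **44**, 1154–72.

LATAŁA, R. & STRZELECKA, M. (2023). Chevet-type inequalities for subexponential Weibull variables and estimates for norms of random matrices. arXiv:2309.04214.

NAGAEV, S. V. (1979). Large deviations of sums of independent random variables. *Ann. Prob.* **7**, 745–89.

SANSFORD, H., WHITELEY, N. & RUBIN-DELANCHY, P. (2025). How high is 'high'? Rethinking the roles of dimensionality in topological data analysis and manifold learning. arXiv:2505.16879.

SEGINER, Y. (2000). The expected norm of random matrices. *Combin. Prob. Comp.* **9**, 149–66.

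TALAGRAND, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* **81**, 73–205.

YATA, K. & AOSHIMA, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. *J. Mult. Anal.* **105**, 193–215.
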